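\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4}

\usepackage{amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Nonconvexity of the relative entropy near Markov steady states: \\
Time-scale thresholds and long-time violations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Polettini and Esposito showed that the relative entropy along a master equation can be nonconvex in time arbitrarily close to the steady state, and conjectured that this requires widely separated decay times. For irreducible generators on $n$ states, we study the infimum of the ratio of the longest to the shortest decay time that allows such violations. We prove that it equals $5+2\sqrt6$ for three states, $2$ for four states, and $1$ for six or more. For five states we only show that it is at most $5/4$. If no steady current exceeds a fraction $\eta$ of the traffic on its edge, the infimum lies between $(3\eta\ln 2n)^{-2}$ and $12/\eta^2$ for all $n\geq3$. We also determine how many states are needed for violations to persist at long times. With at most four states, the relative entropy is always eventually convex and the dynamical activity (the Donsker--Varadhan functional) is always eventually monotone. For every $n\geq5$ there is an open set of generators for which both properties fail at arbitrarily late times, for almost every initial condition. This disproves the long-time form of a conjecture by Maes, Neto\v{c}n\'y and Wynants.
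\end{abstract}

\maketitle

\section{Introduction}

A system that is close to thermal equilibrium dissipates less and less as it relaxes. How much of this regularity survives when the final state carries currents is an old question of nonequilibrium thermodynamics. Markov processes allow one to ask it precisely, since they come with natural measures of the distance from the steady state \cite{schnak,esposito}.

We consider a master equation $\dot p=Wp$ on $n\geq3$ states, with time-independent rates $w_{ij}$ for jumps from $j$ to $i$. All generators in this paper are irreducible, so there is a unique steady state $p^\ast$, and it is positive. The relative entropy
\be
H=\sum_i p_i\ln\frac{p_i}{p_i^\ast}
\ee
decreases along every solution, and $-\dot H$ is the nonadiabatic entropy production rate \cite{esposito}. This rate decreases in turn exactly when $H(t)$ is convex. A second measure of distance is the Donsker--Varadhan rate functional for occupation times, or dynamical activity,
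\be
D=\sup_u\sum_{i\neq j}w_{ij}\,p_j\left[1-e^{(u_i-u_j)/2}\right]. \label{eq:DV}
\ee
Maes, Neto\v{c}n\'y and Wynants proposed that $D$ decreases monotonically at long times \cite{maes1}. They proved it under a hypothesis of normal linear response, and they observed it numerically in models where that hypothesis fails and $D$ initially grows \cite{maes2}.

Far from the steady state, convexity of $H$ can fail even under detailed balance, as shown by Caputo, Dai Pra and Posta \cite{caputo}. Polettini and Esposito \cite{PE} showed that without detailed balance it can fail arbitrarily close to $p^\ast$. Their counterexample has three states, two decay times in the ratio $134$, and a very short concave phase. They conjectured that a large separation of decay times is necessary, with numerical support for three states, and they found no three-state violation with complex spectrum. They also pointed out that if such restrictions held in general, a principle of decreasing nonadiabatic entropy production would remain valid in practice. The long-time form of the conjecture on $D$ was left open.

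Later work has constrained the correlations and the spectrum of a generator in terms of thermodynamic forces \cite{ohga,kolchinsky,xu}. To our knowledge, however, no threshold on decay times for convexity violations has been proved, even for three states, and the long-time question has not been decided.

\subsection{Results and plan of the paper}

Let $\lambda_1,\ldots,\lambda_{n-1}$ be the nonzero eigenvalues of $W$, with multiplicity, and let $\tau_a=-1/\mathrm{Re}\,\lambda_a$ be the decay times. We put
\be
\kappa=\frac{\tau_{\max}}{\tau_{\min}},\qquad T=-\sum_a\lambda_a,\qquad Z=\prod_a(-\lambda_a).
\ee
The \emph{bias} of $W$ is the largest ratio of steady current to steady traffic on an edge,
\be
\max_{\{i,j\}}\frac{|w_{ij}p^\ast_j-w_{ji}p^\ast_i|}{w_{ij}p^\ast_j+w_{ji}p^\ast_i}.
\ee
It vanishes under detailed balance and never exceeds $1$. We call $W$ \emph{nonconvex} if every neighborhood of $p^\ast$ contains an initial state with $\ddot H(0)<0$. For $0<\eta\leq1$, let $\kappa_n(\eta)$ be the infimum of $\kappa$ over nonconvex $n$-state generators with bias at most $\eta$. The unrestricted threshold is $\kappa_n=\kappa_n(1)$.

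\begin{theorem}\label{th:main}
The thresholds satisfy
\be
\kappa_3=5+2\sqrt6,\qquad \kappa_4=2,\qquad \kappa_5\leq\tfrac54,\qquad \kappa_n=1\quad(n\geq6).
\ee
For $n\geq6$ there are nonconvex generators whose nonzero eigenvalues all equal $-1$. For $n=3,4$, every nonconvex generator with bias at most $\eta$ obeys
\be
Z\leq\frac{\eta^2\,T^2}{12}\quad(n=3),\qquad Z\leq\frac{\eta^2\,T^3}{32}\quad(n=4), \label{eq:main}
\ee
and both constants are optimal for each $0<\eta\leq1$. In particular, nonconvex three-state generators have real spectrum, and
\be
\kappa_3(\eta)=\frac{\big(\sqrt3+\sqrt{3-\eta^2}\big)^2}{\eta^2}. \label{eq:k3}
\ee
\end{theorem}

The conjecture of Ref.~\cite{PE} is therefore true for three states and false in general. The next result restores it for any number of states, provided the bias is small compared with $1/\ln n$.

\begin{theorem}\label{th:weak}
For all $n\geq3$ and $0<\eta\leq1$,
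\be
\frac{1}{(3\eta\ln2n)^2}\leq\kappa_n(\eta)<\frac{12}{\eta^2}.
\ee
\end{theorem}

The third result finds the least number of states for which violations can go on forever. Recall that the affinity of a simple cycle is the logarithm of the product of the rates along it, divided by the product of the reverse rates. It is infinite if a reverse rate vanishes.

\begin{theorem}\label{th:long}
(a) If $n\leq4$, every solution other than $p^\ast$ has $\ddot H(t)>0$ and $\dot D(t)<0$ for all sufficiently large $t$.

(b) The same holds for any $n$ if all cycle affinities are at most $2\pi$ and no two distinct eigenvalues, other than complex conjugates, have the same real part.

(c) For every $n\geq5$ there is a nonempty open set of generators, with all rates positive, that have the following property. For every initial state outside an affine subspace of codimension two, each of the inequalities $\ddot H(t)<0$ and $\dot D(t)>0$ holds on an infinite periodic sequence of time intervals of fixed length.
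\end{theorem}

The example behind Theorem~\ref{th:long}(c) is given in Sec.~\ref{counter}. Theorem~\ref{th:main} is proved in Sec.~\ref{scales} and Theorem~\ref{th:long} in Sec.~\ref{longtime}. Section~\ref{additional} discusses how long a concave phase can last. Appendix~\ref{split} describes how to add states to an example, and Appendix~\ref{weak} contains the proof of Theorem~\ref{th:weak}.

\subsection{\label{counter}Counterexample}

Take a ring of five states in which the only jumps are $i\to i-1$, with rates
\be
(k_1,\ldots,k_5)=(90,49,8,40,9). \label{eq:five}
\ee
The steady state is $p_i^\ast=\nu/k_i$, where $\nu$ is a normalization. The characteristic polynomial is
\be
\prod_i(\lambda+k_i)-\prod_ik_i=\lambda\,(\lambda^2+49\lambda+720)(\lambda+58)(\lambda+89),
\ee
so the slowest modes are the pair $\lambda=(-49\pm i\sqrt{479})/2$. Writing $p_i=p_i^\ast(1+h_i)$, the master equation becomes $\dot h=-Mh$ with $(Mh)_i=k_i(h_i-h_{i+1})$.

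As for the homogeneous ring in Ref.~\cite{maes2}, the inequality of arithmetic and geometric means evaluates the supremum in Eq.~(\ref{eq:DV}), giving $D=\sum_ik_ip_i-5\prod_i(k_ip_i)^{1/5}$. To second order in $h$ we have $H\approx\frac\nu2\sum_ih_i^2/k_i$ and $D\approx\frac\nu2\sum_i(h_i-\bar h)^2$, with $\bar h=\frac15\sum_ih_i$. Differentiating,
\begin{align}
\ddot H&=\nu\sum_i(Mh)_i\,(2h_i-h_{i-1}-h_{i+1})+O(\|h\|^3), \label{eq:ringH}\\
\dot D&=-\nu\sum_i(Mh)_i\,(h_i-\bar h)+O(\|h\|^3). \label{eq:ringD}
\end{align}
Now consider the vector
\be
g=(25,49,65,-25,-79),\qquad Mg=(-2160,-784,720,2160,-936).
\ee
It satisfies $M^2g-49Mg+720g=0$, so it lies in the real plane spanned by the slowest modes. At $h=g$ the quadratic terms in Eqs.~(\ref{eq:ringH}) and (\ref{eq:ringD}) equal $-32624\,\nu$ and $+18672\,\nu$ respectively.

Any solution with a nonzero component in that plane has the form $h(t)=e^{-49t/2}[v(t)+o(1)]$, where $v(t)$ moves periodically on an ellipse centered at the origin. Twice per period, $v(t)$ is proportional to $g$. For large $t$, on an interval of fixed length around each such instant, we therefore have $\ddot H<0$ and $\dot D>0$. No tuning of the initial state is involved.

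\section{\label{scales}Theory and results: Time-scale separation}

\subsection{Conditions for convexity violations}

We work with $h_i=p_i/p_i^\ast-1$ and the scalar product $\langle f,g\rangle=\sum_ip_i^\ast f_ig_i$, which is the Fisher metric used in Ref.~\cite{PE}. Adjoints with respect to it are denoted by a dagger. Normalization confines $h$ to the space $V$ orthogonal to the constants, which has dimension $n-1$.

For $i\neq j$, split the steady flux as $w_{ij}p_j^\ast=c_{ij}+J_{ij}$, with $c$ symmetric and $J$ antisymmetric, and set $c_{ii}=J_{ii}=0$. Stationarity gives $\sum_jJ_{ij}=0$ and $\sum_jc_{ij}=p_i^\ast k_i$, where $k_i$ is the exit rate from $i$. Bias at most $\eta$ means that $|J_{ij}|\leq\eta\,c_{ij}$. The master equation reads $\dot h=-Mh$, with $M=S+A$ and
\be
(Sh)_i=\frac1{p_i^\ast}\sum_jc_{ij}(h_i-h_j),\qquad (Ah)_i=\frac1{p_i^\ast}\sum_jJ_{ij}(h_i-h_j).
\ee
Here $S^\dagger=S$ and $A^\dagger=-A$. Both operators annihilate the constants and map into $V$. The form
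\be
\cE(h)=\langle h,Sh\rangle=\sum_{i<j}c_{ij}(h_i-h_j)^2
\ee
is positive definite on $V$. Unless stated otherwise, operators are restricted to $V$. There $M$ has eigenvalues $-\lambda_a$, so that $\tr S=\tr M=T$ and $\det M=Z$. We define
\be
B=S^{-1/2}AS^{-1/2},\qquad b=\|B\|,\qquad \xi=S^{1/2}h.
\ee
Then $B^\dagger=-B$, $M=S^{1/2}(I+B)S^{1/2}$, and $\dot\xi=-S(I+B)\xi$.

Near $h=0$ the relative entropy is smooth and equals $\frac12\|h\|^2+O(\|h\|^3)$. Differentiation along a linear flow preserves the order of the remainder. Hence $-\dot H=\|\xi\|^2+O(\|h\|^3)$ and
\be
\ddot H=K(h)+O(\|h\|^3),\qquad K(h)=2\langle Sh,Mh\rangle=2\langle\xi,S(I+B)\xi\rangle. \label{eq:K}
\ee
This is the form $K$ of Ref.~\cite{PE}, written so that no basis of eigenvectors is needed. If $K$ takes a negative value, then $W$ is nonconvex. If $K$ is positive definite, then $\ddot H>0$ in a punctured neighborhood of $p^\ast$. All our lower bounds will be derived from the sole assumption that $K$ is not positive definite, and in all our nonconvex examples $K$ takes a negative value.

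\subsection{Constraints from the cycles}

Positivity of the rates restricts $B$ in two ways.

\begin{lemma}\label{lem:cycles}
If the bias is at most $\eta$, then
\be
b\leq\eta\cot\frac\pi n,\qquad \tr(SB^\dagger B)\leq\eta^2\Big(1-\frac2n\Big)T. \label{eq:cycles}
\ee
\end{lemma}

The first inequality is known. It follows from the bound of Ohga, Ito and Kolchinsky \cite{ohga}, and its consequence for eigenvalues at $\eta=1$ goes back to Dmitriev and Dynkin \cite{dynkin}. We include a short proof because the same decomposition gives the second inequality, which is the one that decides the four-state case.

\begin{proof}
The steady currents $2J_{ij}$ have no divergence. They are therefore a superposition of simple directed cycles $C$, with weights $\phi_C>0$, which traverse each edge only in the direction of its current. (Follow positive currents until a cycle closes, subtract the smallest current on it, and repeat.) The lengths $\ell$ of these cycles lie between $3$ and $n$, and the weights of the cycles through an edge add up to $2|J_{ij}|$. Label the states of a cycle consecutively by $s$ modulo $\ell$, and put
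\[
\cA_C(f,g)=\frac12\sum_sf_s(g_{s+1}-g_{s-1}),\qquad \cE_C(f)=\frac12\sum_s(f_{s+1}-f_s)^2 .
\]
For all functions $f,g$ on the state space,
\be
\langle f,Ag\rangle=\sum_C\phi_C\,\cA_C(f,g),\qquad
\sum_C\phi_C\,\cE_C(f)=\sum_{i<j}|J_{ij}|(f_i-f_j)^2\leq\eta\,\cE(f). \label{eq:dec}
\ee
On the Fourier mode of wave number $q$, the forms $\cA_C$ and $\cE_C$ have symbols $i\sin q$ and $1-\cos q$. For $q\neq0$ their ratio has modulus $|\cot(q/2)|\leq\cot(\pi/\ell)$. Thus $|\cA_C(f,g)|\leq\cot(\pi/n)\sqrt{\cE_C(f)\cE_C(g)}$. Summing over cycles with the Cauchy--Schwarz inequality gives the first claim.

Next let $\delta_i$ be the indicator of state $i$. Cycles that avoid $i$ have $\cA_C(\delta_i,g)=0$. If $i$ occupies position $s$ on $C$, then $\cE_C(\delta_i)=1$ and $\cA_C(\delta_i,g)=\frac12(g_{s+1}-g_{s-1})$. The two neighbors of $i$ are joined by two arcs, of lengths $2$ and $\ell-2$. Applying Cauchy--Schwarz on each arc,
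\[
\cE_C(g)\geq\frac12\Big(\frac12+\frac1{\ell-2}\Big)(g_{s+1}-g_{s-1})^2=\frac{\ell}{\ell-2}\,\cA_C(\delta_i,g)^2 .
\]
Summing over cycles as before, we get $\langle A\delta_i,g\rangle^2\leq\eta^2(1-2/n)\,\cE(\delta_i)\,\cE(g)$. Since $\cE(\delta_i)=p_i^\ast k_i$, the choice $g=S^{-1}A\delta_i$ yields
\[
\langle A\delta_i,S^{-1}A\delta_i\rangle\leq\eta^2(1-2/n)\,p_i^\ast k_i .
\]
The functions $\delta_i/\sqrt{p_i^\ast}$ form an orthonormal basis of all functions, and $\sum_ik_i=T$. Dividing by $p_i^\ast$ and summing over $i$ therefore bounds $\tr(A^\dagger S^{-1}A)=\tr(SB^\dagger B)$ as claimed.
\end{proof}

\subsection{\label{lower}Three and four states: Lower bounds}

Assume that $K$ is not positive definite and that the bias is at most $\eta$. We prove Eq.~(\ref{eq:main}). For $0\leq\theta\leq1$, split $S(I+\theta B)$ into its symmetric and antisymmetric parts,
\be
Y_\theta=S+\frac\theta2(SB-BS),\qquad \Omega_\theta=\frac\theta2(SB+BS).
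\ee
The matrix $Y_0$ is positive definite, while $Y_1$ is not, by Eq.~(\ref{eq:K}). So $b>0$, and we can fix $\theta\in(0,1]$ such that $Y_\theta$ is positive semidefinite and singular. Put $\beta=\theta b$. In dimensions two and three, the nonzero eigenvalues of $B$ are $\pm ib$, whence
\be
\det(Y_\theta+\Omega_\theta)=(1+\beta^2)\det S,\qquad Z=(1+b^2)\det S. \label{eq:dets}
\ee
Since $(1+b^2)/b^2\leq(1+\beta^2)/\beta^2$, it follows that
\be
Z\leq\frac{b^2}{\beta^2}\det(Y_\theta+\Omega_\theta). \label{eq:Zbound}
\ee
Below, $R$ denotes the rotation of the plane by a right angle. Every symmetric $2\times2$ matrix $X$ satisfies $XR+RX=(\tr X)R$.

\emph{Three states.} In a suitable orthonormal basis $B=bR$, so $\Omega_\theta=\frac12\beta TR$. In two dimensions the determinants of the symmetric and antisymmetric parts add:
\be
\det(Y_\theta+\Omega_\theta)=\det Y_\theta+\tfrac14\beta^2T^2. \label{eq:2d}
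\ee
Equation~(\ref{eq:Zbound}) gives $Z\leq b^2T^2/4$, and Lemma~\ref{lem:cycles} gives $b^2\leq\eta^2/3$. This is the first inequality in Eq.~(\ref{eq:main}). It implies $T^2>4Z$, so the spectrum is real, and it can be rewritten as $\kappa/(1+\kappa)^2\leq\eta^2/12$. Solving for $\kappa$ gives the lower bound in Eq.~(\ref{eq:k3}).

\emph{Four states.} Choose an orthonormal basis of $V$ whose third vector spans the kernel of $B$, so that
\be
B=\begin{pmatrix}bR&0\\0&0\end{pmatrix},\qquad S=\begin{pmatrix}S'&v\\v^\dagger&s\end{pmatrix},\qquad \sigma=\tr S',\qquad T=\sigma+s .
\ee
Then
\be
Y_\theta=\begin{pmatrix}Y'&v-\frac\beta2Rv\\(v-\frac\beta2Rv)^\dagger&s\end{pmatrix},\qquad
\Omega_\theta=\frac\beta2\begin{pmatrix}\sigma R&Rv\\-(Rv)^\dagger&0\end{pmatrix},
\ee
where $Y'$ is positive semidefinite with trace $\sigma$. Up to a sign, $\Omega_\theta$ is the vector product with $z=\frac\beta2(-v,\sigma)$. In three dimensions one has the identity $\det(Y_\theta+\Omega_\theta)=\det Y_\theta+z^\dagger Y_\theta z$. Using $\det Y_\theta=0$, $v^\dagger Rv=0$ and $v^\dagger Y'v\leq\sigma|v|^2$, we obtain
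\be
\det(Y_\theta+\Omega_\theta)=\frac{\beta^2}4\left(v^\dagger Y'v-2\sigma|v|^2+\sigma^2s\right)\leq\frac{\beta^2}4\,\sigma^2s .
\ee
The second inequality of Lemma~\ref{lem:cycles} reads $b^2\sigma\leq\eta^2T/2$. Therefore
\be
Z\leq\frac{b^2\sigma^2s}4\leq\frac{\eta^2T}8\,\sigma s\leq\frac{\eta^2T^3}{32},
\ee
which completes the proof of Eq.~(\ref{eq:main}).

To pass to decay times, set $x_a=\tau_{\max}/\tau_a\in[1,\kappa]$. Since $Z=\prod_a|\lambda_a|\geq\prod_a\tau_a^{-1}$, we have
\be
32\leq\frac{T^3}Z\leq\frac{(x_1+x_2+x_3)^3}{x_1x_2x_3}\leq\max\left\{\frac{(2+\kappa)^3}\kappa,\frac{(1+2\kappa)^3}{\kappa^2}\right\}.
\ee
The last step holds because the middle expression is convex in each $x_a$ separately, so it is largest at a vertex of $[1,\kappa]^3$. Both entries of the maximum increase strictly from the value $27$ at $\kappa=1$, and at $\kappa=2$ they equal $32$ and $125/4$. Hence $\kappa\geq2$.

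\subsection{\label{rings}Three and four states: Extremal rings}

Consider a ring in which state $i$ jumps to $i-1$ at rate $k_i(1+\eta)/2$ and to $i+1$ at rate $k_i(1-\eta)/2$. The steady state is $p_i^\ast=\nu/k_i$, the bias is $\eta$, and
\be
(Mh)_i=k_i\left[h_i-\tfrac{1+\eta}2\,h_{i+1}-\tfrac{1-\eta}2\,h_{i-1}\right].
\ee
The operator $S$ is obtained by setting $\eta=0$.

For three states take $k=(r,1,1)$. Then $T=r+2$, $Z=(3+\eta^2)(2r+1)/4$ and $\det S=3(2r+1)/4$. The identities (\ref{eq:dets}) and (\ref{eq:2d}) hold for every $\theta$, and they give $b^2=\eta^2/3$ and
\be
\det Y_1=Z-\eta^2T^2/12 .
\ee
So $K$ takes a negative value as soon as $Z/T^2<\eta^2/12$. As $r$ goes from $1$ to infinity, $Z/T^2$ goes continuously from $(3+\eta^2)/12$ to $0$. This proves that the constant $12$ is optimal and establishes Eq.~(\ref{eq:k3}). At $\eta=1$ we get $\kappa_3=5+2\sqrt6$.

For four states take $k=(r,1,r,1)$ with $r>1$. The plane $h=(x,y,-x,-y)$ is invariant, and $M$ acts on it as $(x,y)\mapsto(rx-r\eta y,\;\eta x+y)$. On this plane
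\be
K=4\nu\left[rx^2-\eta(r-1)xy+y^2\right],
\ee
which takes a negative value when $\eta^2(r-1)^2>4r$. The restriction of $M$ to the plane has trace $r+1$ and determinant $(1+\eta^2)r$. Since $T=2(r+1)$, the third eigenvalue of $M$ is $r+1$. At the boundary $\eta^2(r-1)^2=4r$ we have $(1+\eta^2)r=\eta^2(r+1)^2/4$, and so $Z=\eta^2T^3/32$. Thus the constant $32$ is optimal too. For $\eta=1$ the boundary is $r=3+2\sqrt2$, where the eigenvalues of $M$ are $(r+1)/2$, twice, and $r+1$. Letting $r$ decrease to this value shows that $\kappa_4=2$.

\subsection{\label{defective}Five or more states: Defective generators}

We use a continuous-time version of the winning streak chain \cite{levin}. The states are $0,1,\ldots,m$. Each state $j\geq1$ jumps to $j-1$ at rate $r_j$, and each state $j<m$ is reset to $m$ at rate $\epsilon>0$. As coordinates on $V$ we take $y_j=r_j(p_j-p_j^\ast)$ for $1\leq j\leq m$, with the convention $y_0=y_{m+1}=0$. The master equation becomes
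\be
\dot y_j=r_j(y_{j+1}-y_j)-\epsilon y_j. \label{eq:streak}
\ee
This system is triangular, so the nonzero eigenvalues of $W$ are $-(r_j+\epsilon)$.

The steady state satisfies $r_jp_j^\ast=\epsilon\prod_{i\geq j}r_i/(r_i+\epsilon)$ for $j\geq1$. As $\epsilon\to0$ at fixed $y$, we thus have $p_0^\ast\to1$ and $\epsilon\|h\|^2\to\sum_jy_j^2/r_j$. Since $K$ is the second time derivative of $\frac12\|h\|^2$, Eq.~(\ref{eq:streak}) gives
\be
\lim_{\epsilon\to0}\epsilon K=\sum_{j=1}^mr_j\,(y_j-y_{j+1})(2y_j-y_{j-1}-y_{j+1}).
\ee

For $m=5$, $r_j=1$ and $y=(5,7,6,4,2)$, the sum is $-6+3+2+0+0=-1$. For small $\epsilon$ this is a nonconvex six-state generator whose nonzero eigenvalues all coincide, and a change of time unit makes them equal to $-1$. Appendix~\ref{split} extends the example to every $n\geq6$.

For $m=4$, $(r_1,\ldots,r_4)=(r,1,1,r)$ and $y=(10,12,9,4)$, the sum is $25-20r$. It is negative for every $r>5/4$, and $\kappa\to r$ as $\epsilon\to0$. Hence $\kappa_5\leq5/4$. This completes the proof of Theorem~\ref{th:main}.

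Negative values of $K$ survive small changes of the rates, and $\kappa$ depends continuously on the rates. The numbers $\kappa_n$ are therefore the same if one requires all rates to be positive.

\section{\label{longtime}Theory and results: Long-time behavior}

\subsection{\label{activity}The dynamical activity and time reversal}

To second order in $(h,u)$, the function maximized in Eq.~(\ref{eq:DV}) equals $\frac12\langle u,Mh\rangle-\frac14\langle u,Su\rangle$. The function is concave in $u$ and does not change when a constant is added to $u$. Its Hessian in $u\in V$ is negative definite at the origin. By the implicit function theorem the maximizer depends smoothly on $h$ near $h=0$. So $D$ is smooth there, and
\be
4D=\langle Mh,S^{-1}Mh\rangle+O(\|h\|^3)=\|(I+B)\xi\|^2+O(\|h\|^3),
\ee
in agreement with the linearization in Ref.~\cite{maes2}. We can then treat $-\dot H$ and $4D$ together. Their quadratic parts are the cases $\alpha=0$ and $\alpha=1$ of the positive definite form
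\be
F_\alpha(h)=\|\xi\|^2+\alpha\|B\xi\|^2 .
\ee
Let $K_\alpha=-\dot F_\alpha$, so that $K_0=K$ and $-4\dot D=K_1(h)+O(\|h\|^3)$. With $\psi=(I+B)\xi$ we have $\dot\psi=-(I+B)S\psi$, and hence
\be
K_1(h)=2\langle\psi,S(I-B)\psi\rangle .
\ee
The time-reversed generator, with rates $w_{ji}p_i^\ast/p_j^\ast$, has the same spectrum and the same $S$, with $-B$ in place of $B$. Comparing with Eq.~(\ref{eq:K}), $K_1$ is positive definite exactly when the form $K$ of the reversed generator is. This duality was noticed in Ref.~\cite{PE}.

\subsection{Oscillating modes}

Ref.~\cite{PE} expresses convexity along a single oscillating mode as an inequality between its frequency and the anisotropy of its Fisher matrix. We show that one bound on $b$ enforces such an inequality, for both functionals.

\begin{lemma}\label{lem:plane}
Let $b\leq1$, and let $y$ be an eigenvector of $M$ in the complexification of $V$. Then $K_0$ and $K_1$ are positive definite on the real span of $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$.
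\end{lemma}

\begin{proof}
Let $My=\mu y$ with $\mu=\gamma+i\omega$ and $\gamma>0$. If $\omega=0$, then $K_\alpha=2\gamma F_\alpha$ on the span. Suppose that $\omega\neq0$, and fix $\alpha$. Choose the phase of $y=y_1+iy_2$ so that the independent vectors $y_1,y_2$ are orthogonal with respect to $F_\alpha$. Put
\[
\xi_l=S^{1/2}y_l,\qquad N_l=\sqrt{F_\alpha(y_l)},\qquad \chi=\langle\xi_1,B\xi_2\rangle,\qquad \rho=\frac{N_1^2-N_2^2}{N_1^2+N_2^2}.
\]
The Hermitian product of $y$ with $My$ is $\mu\|y\|^2=\|\xi_1\|^2+\|\xi_2\|^2+2i\chi$. Therefore
\be
\frac{|\omega|}\gamma=\frac{2|\chi|}{\|\xi_1\|^2+\|\xi_2\|^2}. \label{eq:freq}
\ee
From $\|B\xi_l\|\leq b\|\xi_l\|$ we get $N_1\leq\sqrt{1+\alpha b^2}\,\|\xi_1\|$ and $\sqrt{1+\alpha b^2}\,\|B\xi_2\|\leq bN_2$. Together with $|\chi|\leq\|\xi_1\|\,\|B\xi_2\|$, these give
\[
|\chi|\,N_1^2\leq b\,N_1N_2\,\|\xi_1\|^2 .
\]
Add the same inequality with the indices exchanged, and use Eq.~(\ref{eq:freq}):
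\be
\frac{|\omega|}\gamma\leq b\,\frac{2N_1N_2}{N_1^2+N_2^2}\leq\sqrt{1-\rho^2}.
\ee
It follows that $\rho^2|\mu|^2/\gamma^2\leq(1-\omega^2/\gamma^2)(1+\omega^2/\gamma^2)<1$.

The solution $h(t)=e^{-\gamma t}(y_1\cos\omega t+y_2\sin\omega t)$ visits every direction of the plane. Along it,
\[
F_\alpha=\tfrac12(N_1^2+N_2^2)\,e^{-2\gamma t}\,(1+\rho\cos2\omega t),
\]
so that $K_\alpha\geq(N_1^2+N_2^2)\,e^{-2\gamma t}\,(\gamma-|\rho|\,|\mu|)>0$.
\end{proof}

\subsection{Eventual convexity and its failure}

We now prove Theorem~\ref{th:long}. Suppose first that $b\leq1$, and that no two distinct eigenvalues other than complex conjugates have the same real part. In the Jordan expansion of a solution $h(t)\neq0$, select the terms with the smallest decay rate $\gamma$, and among them those with the highest power $t^q$. They belong to one real eigenvalue or to one conjugate pair, and their coefficients are eigenvectors. Thus
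\be
h(t)=t^q\left[\mathrm{Re}\,(e^{-\mu t}y)+o(e^{-\gamma t})\right],\qquad My=\mu y,
\ee
where the first term in the bracket is of exact order $e^{-\gamma t}$. By Lemma~\ref{lem:plane} there is $c>0$ such that $K_\alpha(h(t))\geq c\|h(t)\|^2$ for large $t$. This dominates the cubic remainders, so eventually $\ddot H>0$ and $\dot D<0$.

For $n\leq4$, Lemma~\ref{lem:cycles} gives $b\leq1$. The assumption on real parts can fail only if $n=4$ and a real eigenvalue has the same real part as a complex pair. In that case $\kappa=1$. By Sec.~\ref{lower}, the form $K$ is then positive definite, both for $W$ and for its time reversal. By Sec.~\ref{activity}, $K_0$ and $K_1$ are positive definite on all of $V$, and the conclusion follows again. This proves (a).

For (b) we use the theorem of Ohga, Ito and Kolchinsky, Eqs.~(3) and (6) of Ref.~\cite{ohga}. In our notation it states that, for all real functions $f$ and $g$,
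\be
|\langle f,Ag\rangle|\leq\frac{\mathcal F}{2\pi}\sqrt{\cE(f)\,\cE(g)},
\ee
where $\mathcal F$ is the largest affinity of a simple cycle. So $\mathcal F\leq2\pi$ implies $b\leq1$, and the first paragraph applies.

For (c), the argument of Sec.~\ref{counter} needs only two facts. The first is that a simple complex pair decays strictly more slowly than all other modes. The second is that each of $K_0$ and $K_1$ takes a negative value on the real plane of that pair. Both facts hold for the ring (\ref{eq:five}). They are preserved by the construction of Appendix~\ref{split}, which here adds copies of the eigenvalue $-89$, so they hold for some generator with any $n\geq5$. They also persist under small changes of the rates, because $p^\ast$, the two forms and the spectral projection onto the pair depend continuously on the rates. This gives an open set of generators with all rates positive. The exceptional initial states are those whose projection onto the pair vanishes, and they lie in an affine subspace of codimension two.

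\section{\label{additional}Additional topics}

\subsection{Duration of the concave phase: Three states}

It was argued in Ref.~\cite{PE} that a concave phase lasts about as long as the shortest decay time. For three states, and to second order in $h$, this is correct up to a logarithm.

\begin{proposition}
Let $n=3$ and suppose that $K$ takes a negative value. Along any solution, the times at which $K(h(t))<0$ form at most one interval, of length at most
\be
\frac{2\,\tau_{\max}}{\kappa-1}\;\mathrm{arcosh}\,\frac{(1+\kappa)^2}{4\sqrt{\kappa(\kappa^2-\kappa+1)}} .
\ee
The bound is attained for every $\kappa>5+2\sqrt6$. It is asymptotic to $\tau_{\min}\ln\kappa$ as $\kappa\to\infty$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:main}, $M$ has real eigenvalues $\mu_1<\mu_2$. In a suitable orthonormal basis it is triangular, with off-diagonal entry $\zeta$. Then $\det S=\mu_1\mu_2-\zeta^2/4$. Equation~(\ref{eq:dets}) and $b^2\leq1/3$ give $\zeta^2\leq\mu_1\mu_2$. The angle $\varphi$ between the two eigenvectors therefore obeys
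\be
\cos^2\varphi=\frac{\zeta^2}{\zeta^2+(\mu_2-\mu_1)^2}\leq\frac\kappa{\kappa^2-\kappa+1}, \label{eq:angle}
\ee
with equality for the rings of Sec.~\ref{rings} at $\eta=1$. If $x_1,x_2$ are the components of $h(t)$ along the unit eigenvectors, then
\[
K=2\mu_1^2x_1^2+2\mu_2^2x_2^2+(\mu_1+\mu_2)^2x_1x_2\cos\varphi .
\]
This is negative exactly when $x_1x_2\cos\varphi<0$ and $\cosh u<(1+\kappa)^2|\cos\varphi|/(4\kappa)$, where $u=\ln|\mu_1x_1/(\mu_2x_2)|$. The signs of $x_1$ and $x_2$ are constant in time, and $u$ grows at the constant rate $\mu_2-\mu_1=(\kappa-1)/\tau_{\max}$. The bound follows. It is attained by a ring started at the beginning of the interval.
\end{proof}

\subsection{Duration of the concave phase: Many states}

With many states there is no comparable restriction. Even when all decay times equal $1$, the relative entropy can follow any decreasing profile, for instance a concave one, over arbitrarily many decay times.

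\begin{proposition}
Let $\Phi$ be continuous and nonincreasing on $[0,1]$, with $\Phi(0)=1$ and $\Phi(1)=0$, and let $\delta>0$. For every sufficiently large $m$ there is a generator on $m+1$ states, with all nonzero eigenvalues equal to $-1$, that has initial states arbitrarily close to $p^\ast$ for which
\be
\left|\frac{H(ms)}{H(0)}-\Phi(s)\right|<\delta\qquad\text{for all }0\leq s\leq1 .
\ee
\end{proposition}

\begin{proof}
Choose a continuous function $g$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\int_0^1g^2=1$ and $|\int_s^1g^2-\Phi(s)|<\delta/2$ on $[0,1]$. Take the chain of Sec.~\ref{defective} with $r_j=1-\epsilon$, started from $y_j(0)=a\,g(j/m)$. At fixed $m$, let $a\to0$ and then $\epsilon\to0$. Uniformly for $0\leq t\leq m$, the ratio $H(t)/H(0)$ tends to $\sum_j\tilde y_j(t)^2/\sum_j\tilde y_j(0)^2$, where $\tilde y$ solves Eq.~(\ref{eq:streak}) with $\epsilon=0$ and $a=1$. Explicitly,
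\[
\tilde y_j(t)=\mathbb E\,g\big((j+\mathcal N_t)/m\big),
\]
where $\mathcal N_t$ is a Poisson variable of mean $t$. The variance of $\mathcal N_{ms}/m$ is at most $1/m$, and $g$ is bounded and uniformly continuous. Hence $\tilde y_j(ms)-g(j/m+s)\to0$ as $m\to\infty$, uniformly in $j$ and $s$. The Riemann sums $m^{-1}\sum_j\tilde y_j(ms)^2$ then converge uniformly to $\int_s^1g^2$. It suffices to take $m$ large, then $\epsilon$ small, and then any sufficiently small $a\neq0$.
\end{proof}

\section{Conclusions and perspectives}

Near the steady state, the decrease of the nonadiabatic entropy production is protected in small or weakly driven systems. With three states, a violation needs decay times that differ by a factor of almost ten. With four states it needs a factor of two. In both cases it ends after a finite time. With five states it can recur forever from almost any initial state, along with increases of the dynamical activity, and with six states it needs no separation of decay times at all. Neither quantity therefore gives a general principle of monotone relaxation, even at long times.

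Three questions remain. We have not determined $\kappa_5$, and we do not know whether it exceeds $1$. The bounds of Theorem~\ref{th:weak} have the same dependence on the bias, but we do not know whether a factor depending on $n$ is needed. Finally, we do not know whether the affinity $2\pi$ in Theorem~\ref{th:long}(b) can be increased.

\appendix

\section{\label{split}Adding a state}

Let $i$ be a state with the smallest exit rate. Then $k_i\leq T/n<1/\tau_{\min}$, because $T\leq(n-1)/\tau_{\min}$. Replace $i$ by two copies $i'$ and $i''$. Each copy has the outgoing rates of $i$ and receives half of each incoming rate. The copies jump to each other at rate $(1/\tau_{\min}-k_i)/2$.

In the new steady state each copy has probability $p_i^\ast/2$, and the other probabilities are unchanged. The fluxes on the old edges at $i$ are halved and the new edge carries no current, so the bias is unchanged. On functions with $h_{i'}=h_{i''}$, the scalar product and the operators $S$ and $A$ coincide with the original ones, and so do the forms $K_0$ and $K_1$. The orthogonal complement of these functions is spanned by $\delta_{i'}-\delta_{i''}$, which is an eigenvector of $M$ with eigenvalue $1/\tau_{\min}$.

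The construction thus adds one state and the eigenvalue $-1/\tau_{\min}$. It preserves $\kappa$, the bias, and any negative values of $K_0$ and $K_1$ on the old modes. It can be repeated.

\section{\label{weak}Time-scale separation: Weak driving}

We prove Theorem~\ref{th:weak}. Applying Appendix~\ref{split} to the three-state rings of Sec.~\ref{rings} gives $\kappa_n(\eta)\leq\kappa_3(\eta)<12/\eta^2$.

For the lower bound, assume that $K$ is not positive definite and that the bias is at most $\eta$. Write $k=\max_ik_i$. We first find a small eigenvalue of $S$, and then relate the two ends of the spectrum of $S$ to the decay times of $W$.

\emph{A small eigenvalue of $S$.} By Cauchy--Schwarz at each state,
\be
\|Ah\|^2\leq\eta^2\sum_ik_i\sum_jc_{ij}(h_i-h_j)^2\leq2\eta^2k\,\cE(h).
\ee
Take a unit vector $h\in V$ with $K(h)\leq0$, and write $Sh=\cE(h)\,h+g$ with $g\perp h$. Since $\langle h,Ah\rangle=0$,
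\be
0\geq\tfrac12K(h)=\cE(h)^2+\|g\|^2+\langle g,Ah\rangle\geq\cE(h)^2-\tfrac14\|Ah\|^2 .
\ee
Hence $\cE(h)\leq\eta^2k/2$, and $S$ has an eigenvalue at most $\eta^2k/2$ on $V$.

\emph{The longest decay time.} We use the classical comparison of a nonnegative matrix with its geometric symmetrization \cite{schwenk}. The matrix $W+kI$ is nonnegative, and the trace of each of its powers is a sum of weights of closed paths. Pair each path with its reversal and apply the inequality of arithmetic and geometric means. This shows that $\tr e^{tW}$, for $t\geq0$, does not increase when each $w_{ij}$ is replaced by
\be
\sqrt{w_{ij}w_{ji}}=\sqrt{\frac{c_{ij}^2-J_{ij}^2}{p_i^\ast p_j^\ast}}\geq(1-\eta^2)\frac{c_{ij}}{\sqrt{p_i^\ast p_j^\ast}},
\ee
nor when it is lowered further to the right-hand side. In the orthonormal basis $\delta_i/\sqrt{p_i^\ast}$ of all functions, the resulting matrix represents $-\tilde S$, where
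\[
\tilde S=(1-\eta^2)S+\eta^2\,\mathrm{diag}(k_i)\leq S+\eta^2kI .
\]
On this larger space $S$ also has the eigenvalue $0$. By the min-max principle, the two lowest eigenvalues of $\tilde S$ are at most $\eta^2k$ and $\frac32\eta^2k$. At $t=1/(5\eta^2k)$ we obtain
\be
1+(n-1)\,e^{-t/\tau_{\max}}\geq\tr e^{tW}\geq e^{-1/5}+e^{-3/10}>\tfrac32 ,
\ee
and therefore
\be
k\,\tau_{\max}\geq\frac1{5\eta^2\ln2n}. \label{eq:slow}
\ee

\emph{The shortest decay time.} Testing $S$ on the functions $\delta_i$ gives $\|S\|\geq k$. Also $\|A\|\leq\eta k$, because $|\langle f,Ag\rangle|\leq\eta\sum_{i,j}c_{ij}|f_i||g_j|\leq\eta k\|f\|\|g\|$; see Ref.~\cite{xu} for a finer bound of this kind. We now use Kahan's idea of estimating a Hermitian part through the Schur form \cite{kahan}.

In an orthonormal basis of the complexification of $V$ in which $M$ is upper triangular, the diagonal entries of $S$ are the numbers $1/\tau_a$, and $S$ agrees with $A$ above the diagonal. Bisect the index set repeatedly into consecutive intervals. This writes the off-diagonal part of $S$ as a sum of $L=\lceil\log_2(n-1)\rceil$ matrices, one for each level of bisection. Each of them is block diagonal, with nonzero blocks of the form
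\[
\begin{pmatrix}0&E\\E^\dagger&0\end{pmatrix},
\]
where $E$ is a submatrix of $A$. Each thus has norm at most $\|A\|$, and
\be
k\leq\|S\|\leq\frac1{\tau_{\min}}+L\,\eta k. \label{eq:fast}
\ee

\emph{Conclusion.} If $3\eta\ln2n>1$, the claimed bound is less than $1$ and there is nothing to prove. Otherwise $L\eta\leq\frac32\eta\ln2n\leq\frac12$, so Eq.~(\ref{eq:fast}) gives $1/\tau_{\min}\geq k/2$. Combining this with Eq.~(\ref{eq:slow}) and $\ln2n\geq\ln6>10/9$,
\be
\kappa\geq\frac1{10\,\eta^2\ln2n}\geq\frac1{(3\eta\ln2n)^2}.
\ee

\end{document}
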